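\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
The price of anarchy for flows of agents with velocity controls over a network
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much is lost when the visitors of a city selfishly choose both their route and their speed. As in the mean field model of Bagagiolo, Maggistro and Pesenti, an agent pays a quadratic cost for running and a congestion cost that depends on the total mass in the street. We take the masses generated by the actual trajectories, and agents leave on arrival. For every network and all continuous nondecreasing congestion functions, we bound the price of anarchy in terms of the ratio $\kappa$ between the mean square of the inflow and its squared mean. The bound is $2\kappa+2\sqrt{\kappa^2-\kappa}$ for a periodic inflow, and $4\kappa+1$ on a finite horizon with arrivals in its first half. A single street shows that linear growth in $\kappa$ is unavoidable. The worst case is exactly $2$ for a steady inflow, and $(1+o(1))\kappa$ for a uniform initial rush that occupies a vanishing fraction of the horizon. Finally, under a steady inflow, an authority that raises the congestion functions can lower the equilibrium cost by a factor of at most $4/3$.
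\end{abstract}

\section{INTRODUCTION}

A city that plans to regulate its visitors needs to know how much regulation can achieve. The usual measure is the price of anarchy, that is, the ratio between the total cost at an equilibrium and the least cost that a planner can obtain.

The available results fall mainly into two groups. The first concerns static routing. There, the worst ratio is $4/3$ for affine costs, and it is infinite for general nondecreasing costs \cite{RT}. Its value is known for every class of costs containing the constants \cite{R03,CSS}. The gain from closing streets, i.e., Braess's paradox, is also unbounded over all networks \cite{R06}. The second group concerns dynamic models, such as fluid queues \cite{CCO} and mean field games (MFG) \cite{LL}. The ratio is computed for linear-quadratic MFG in \cite{CGT}. Additive estimates are proved in \cite{CR}, whose authors stress that their constants depend on the regularity of the data and are not universal. A universal factor $2$ is obtained in \cite{CD}, for stationary games in which congestion lengthens the sojourn times and agents never exit. Stationary MFG on networks are reduced to Wardrop problems in \cite{ABGR}.

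In this paper, we start from the tourist flow model of Bagagiolo, Maggistro and Pesenti \cite{BMP} (see also \cite{BFMP,BMP2}). In it, congestion is paid per unit of time, and an agent can shorten that time by running. Running also frees the street for the others. We ask whether this mechanism keeps the price of anarchy bounded, however steep the congestion functions are. We work with a version of the model, described in Section~\ref{sec:2}, in which the masses are those of the actual trajectories and agents leave on arrival.

Our main result answers in terms of the inflow $\lambda$, through
\begin{equation}\label{eq:kappa}
\kappa=\frac{T\int_0^T\lambda^2\,dt}{\big(\int_0^T\lambda\,dt\big)^2}\ge1 .
\end{equation}
For all networks and all continuous nondecreasing congestion functions, the price of anarchy is at most $2\kappa+2\sqrt{\kappa^2-\kappa}$ if $\lambda$ has period $T$. It is at most $4\kappa+1$ if $T$ is a deadline and arrivals end by $T/2$. In the periodic case, a single street with an on-off inflow approaches $\kappa+1/\kappa$, and no moment of $\lambda$ of order less than two gives any bound. We find the exact worst case for a steady inflow, and the asymptotic one for a short uniform rush. To our knowledge, no bound uniform in the congestion functions was known for a time-dependent MFG with velocity controls.

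The key fact is that, at an equilibrium, running accounts for a share of order at least $1/\kappa$ of the total cost. Balancing energy against delay is a familiar principle in the speed scaling of processors, where it also yields a factor $2$ \cite{ALW}. There the balance is imposed by an algorithm, while here it has to be derived from selfish behavior. We combine it with the variational inequality argument of \cite{CSS}.

Section~\ref{sec:2} presents the model and the hypotheses. Section~\ref{sec:3} proves the upper bounds, and Section~\ref{sec:4} examines their sharpness. Section~\ref{sec:5} treats steady inflows and the action of a central authority. Section~\ref{sec:6} lists what remains open.

\section{MODEL DESCRIPTION}\label{sec:2}

\subsection{Network and inflow}

Let $\mc G=(\mc V,\mc E)$ be a finite directed multi-graph, possibly with cycles. It has an origin $o$ and a destination $d\ne o$ reachable from $o$. A link $e$ has a length $\ell_e>0$ and a congestion function $\varphi_e$. Agents arrive at $o$ at the rate $\lambda(t)$. We always assume:

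(H1) $\lambda\ge0$, $\lambda\in L^2(0,T)$ and $M=\int_0^T\lambda\,dt>0$;

(H2) each $\varphi_e:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing.

\noindent We consider two regimes, and attach a number $\chi$ to each.

(F) \emph{Finite horizon.} The inflow vanishes outside $[0,T_0]$, where $T_0<T$. The network is initially empty, and agents must reach $d$ by time $T$. We set $\chi=T/(T-T_0)$.

(P) \emph{Periodic.} The inflow is $T$-periodic on $\mathbb R$, and there is no deadline. We set $\chi=0$.

A bar denotes the average over $[0,T]$.

\subsection{Agents' itineraries and costs}

On link $e$, an agent with speed $u$ pays $u^2/2+\varphi_e(\rho_e(t))$ per unit of time, where $\rho_e(t)$ is the total mass on $e$. For given entry and exit times, a constant speed is optimal by Jensen's inequality. Hence we describe a strategy by an \emph{itinerary}
\[
\gamma=(e_1,\dots,e_m;\ t_0<t_1<\dots<t_m).
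\]
The links form a walk from $o$ to $d$, and $t_m\le T$ in regime (F). The $k$-th \emph{step} consists of being on $e_k$ during $[t_{k-1},t_k)$. With $s_k=t_k-t_{k-1}$, the hassle of running is
\[
h(\gamma)=\sum_{k=1}^m\frac{\ell_{e_k}^2}{2s_k}.
\]

A \emph{plan} is a Borel measure $Q$ on itineraries under which $t_0$ has distribution $\lambda(t)\,dt$ on $[0,T]$, and $h$ and $t_m-t_0$ are integrable. The mass $\rho_e(t)$ is the $Q$-measure of the itineraries that are on $e$ at time $t$. In regime (P) the plan is repeated in each period, so this quantity is summed over the times $t+jT$, $j\in\mathbb Z$. The masses are bounded, since an itinerary is counted at most $1+(t_m-t_0)/T$ times.

Given $Q$, put $c_e(t)=\varphi_e(\rho_e(t))$. The cost of an itinerary is
\[
J(\gamma)=h(\gamma)+\sum_k\int_{t_{k-1}}^{t_k}c_{e_k}(t)\,dt .
\]
By Fubini's theorem, the total cost is $C=\int J\,dQ=H+P$, where
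\[
H=\int h\,dQ>0,\qquad P=\sum_e\int_0^T\rho_e c_e\,dt .
\]
For a second plan $Q'$ we write $\rho'_e,H',P',C'$. The infimum of the total cost over all plans is denoted by $C^*$.

\subsection{Value function and equilibria}

Let $V(t)$ be the infimum of $J$ over the itineraries with $t_0=t$. It suffices to use the times $t_k=t+q_k(T-t)$ in regime (F), and $t_k=t+q_k$ in regime (P), with $q_k$ rational. So $V$ is an infimum of countably many continuous functions.

\begin{Definition}
The \emph{regret} of a plan is $\mc R=C-\int_0^T\lambda V\,dt\ge0$. A \emph{mean field (MF) equilibrium} is a plan with $\mc R=0$, i.e., one in which almost every agent follows an optimal itinerary. Its \emph{price of anarchy} is $C/C^*$.
\end{Definition}

\begin{Remark}
The running cost is that of \cite{BMP}, with the following differences in the model. In \cite{BMP} the masses evolve through the estimated outflow $\rho_eu^e/\ell_e$. We use the actual crossing times, a refinement suggested in \cite[Remark 2]{BMP2}; the two agree in a steady state. Our agents stop paying when they reach $d$, whereas the value functions of \cite{BMP} charge the last link until $T$. We impose no capacities. Noisy path preferences and a finite penalty for missing the deadline are treated in Theorem~\ref{th:regret} and Remark~\ref{rem:logit}.
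\end{Remark}

Our bounds hold for every equilibrium and do not rely on an existence result. For completeness, we record one, proved by the usual potential method \cite{BCS}.

\begin{Lemma}
In regime (F) there exists a MF equilibrium.
\end{Lemma}
\begin{proof}
Minimize $H+\sum_e\int_0^T\Phi_e(\rho_e)\,dt$, where $\Phi_e(r)=\int_0^r\varphi_e$. A bound on $h$ leaves finitely many walks and bounds each $s_k$ from below. So a minimizing sequence is tight. Along a weakly convergent subsequence, $H$ is lower semicontinuous. The masses are at most $M$ and converge at all but countably many times. Hence a minimizer $Q$ exists. Differentiating along the segment from $Q$ to a plan $Q'$ gives $\int J\,dQ\le\int J\,dQ'$. By the countable description of $V$, the right-hand side can be made arbitrarily close to $\int\lambda V\,dt$.
\end{proof}

\section{UPPER BOUNDS ON THE PRICE OF ANARCHY}\label{sec:3}

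We bound $V$ by exhibiting deviations. Simply speeding up a plan moves its masses to other times, at which $c_e$ may be huge. We use instead deviations whose masses are bounded uniformly in time. The construction has two steps.

\medskip
\noindent\emph{Step 1: Convoys.}

Fix numbers $r_1,\dots,r_m>0$ and a \emph{clock rate} $\mu$. In regime (P), $\mu=\lambda$. In regime (F), $\mu\in L^2(0,T)$ is any function with $\mu\ge\lambda$ and $\int_{T_0}^T\mu\ge\sum_kr_k$. For the agent arriving at $t$, let $t_0=t$, and let $t_k$ be the first time at which
\[
\int_t^{t_k}\mu=b_k:=r_1+\dots+r_k .
\]
We call this family of schedules a \emph{convoy}. When $\mu=\lambda$, an agent ends step $k$ as soon as a further mass $r_k$ has entered the network.

\begin{Lemma}\label{lem:convoy}
In a convoy, the mass in step $k$ never exceeds $r_k$, and
\[
\int_0^T\frac{\lambda(t)\,dt}{t_k-t_{k-1}}\le\frac1{r_k}\int_0^T\mu^2\,dt .
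\]
\end{Lemma}
\begin{proof}
If the agent arriving at $t$ is in step $k$ at time $s$, then $b_{k-1}\le\int_t^s\mu<b_k$. The set of such $t$ has measure at most $r_k$ for $\mu\,dt$, and hence for $\lambda\,dt$. Next, the Cauchy--Schwarz inequality gives
\[
\frac1{t_k-t_{k-1}}\le\frac1{r_k^2}\int_{t_{k-1}}^{t_k}\mu(s)^2\,ds .
\]
Integrate against $\lambda(t)\,dt$ and exchange the integrals, reducing $s$ modulo $T$ in regime (P). The weight of $\mu(s)^2$ is the mass in step $k$ at time $s$, which is at most $r_k$.
\end{proof}

\medskip
\noindent\emph{Step 2: One convoy for each itinerary.}

\begin{Lemma}\label{lem:key}
Let $c_e$ and $V$ be defined by a plan $Q$. For every plan $Q'$ and every $\theta>0$,
\begin{equation}\label{eq:key}
\int_0^T\lambda V\,dt\le\Big(\frac\kappa\theta+\theta\chi\Big)H'+\theta\,T\sum_e\bar\rho'_e\,\bar c_e .
\end{equation}
\end{Lemma}
\begin{proof}
Fix an itinerary $\gamma$ of $Q'$, with durations $s_k$. Send all the agents along its walk in a convoy with $r_k=\theta Ms_k/T$. In regime (F) we have $\sum_kr_k\le\theta M$, and we take
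\[
\mu=\lambda+\frac{\theta M}{T-T_0}\one_{(T_0,T]} .
\]
In both regimes $\int_0^T\mu^2=(\kappa+\theta^2\chi)M^2/T$. The itinerary assigned to the agent arriving at $t$ costs at least $V(t)$. By Lemma~\ref{lem:convoy},
\begin{align*}
\int_0^T\lambda V\,dt&\le\sum_k\Big(\frac{\ell_{e_k}^2}{2r_k}\int_0^T\mu^2+r_kT\bar c_{e_k}\Big)\\
&=M\Big(\frac\kappa\theta+\theta\chi\Big)h(\gamma)+M\theta\sum_ks_k\bar c_{e_k}.
\end{align*}
Now average over $\gamma$ with the probability measure $Q'/M$, and use $\int\sum_{k:e_k=e}s_k\,dQ'=T\bar\rho'_e$.
\end{proof}

Following \cite{CSS}, for a class $\mc F$ of functions satisfying (H2), let $\omega(\mc F)$ be the least $\omega\ge0$ such that
\begin{equation}\label{eq:omega}
r\varphi(\rho)\le r\varphi(r)+\omega\,\rho\varphi(\rho)\qquad\forall\,\varphi\in\mc F,\ r,\rho\ge0 .
\end{equation}
By monotonicity, \eqref{eq:omega} always holds with $\omega=1$. For the affine functions with nonnegative coefficients, $\omega=1/4$.

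\begin{Theorem}\label{th:main}
Assume (H1)--(H2) and either regime, and put
\[
B=2\kappa+2\sqrt{\kappa(\kappa+\chi-1)} .
\]
Every MF equilibrium satisfies
\begin{equation}\label{eq:balance}
C^2\le4\kappa H(P+\chi H),\qquad C\le BH .
\end{equation}
If all the $\varphi_e$ belong to $\mc F$, then
\begin{equation}\label{eq:poa}
\frac{C}{C^*}\le\frac1{1-\omega(\mc F)(1-1/B)}\le B .
\end{equation}
In regime (P), $B=2\kappa+2\sqrt{\kappa^2-\kappa}$. In regime (F) with $T_0\le T/2$, $B\le4\kappa+1$.
\end{Theorem}
\begin{proof}
Since $\varphi_e$ is nondecreasing,
\begin{equation}\label{eq:cheb}
\int_0^T\!\!\int_0^T(\rho_e(t)-\rho_e(s))(c_e(t)-c_e(s))\,dt\,ds\ge0 .
\end{equation}
This says that $T\bar\rho_e\bar c_e\le\int_0^T\rho_ec_e$. So \eqref{eq:key} with $Q'=Q$ gives
\[
C\le\kappa H/\theta+\theta(P+\chi H).
\]
The infimum over $\theta$ yields the first inequality in \eqref{eq:balance}. Thus $x=C/H$ satisfies $x^2\le4\kappa(x-1+\chi)$, and so $x\le B$.

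For any plan $Q'$, the equilibrium condition and \eqref{eq:omega} give
\[
C\le\int J\,dQ'=H'+\sum_e\int_0^T\rho'_ec_e\,dt\le C'+\omega(\mc F)P .
\]
Since $P=C-H\le(1-1/B)C$, we obtain \eqref{eq:poa}. Finally, $B\le4\kappa+\chi-1$, and $\chi\le2$ when $T_0\le T/2$.
\end{proof}

The argument of \cite{CSS} alone uses $P\le C$ and gives $1/(1-\omega)$, which is infinite for the class of all congestion functions. The improvement comes from \eqref{eq:balance}.

The next result covers agents who choose imperfectly. In regime (F), it also allows $Q$ to contain \emph{unfinished} itineraries. These remain on their last link until $T$ and pay their running and congestion costs, plus any nonnegative penalty, such as that of \cite{BMP}. Then $C$ includes the penalties, and $V$ is the infimum over the enlarged set of itineraries. The benchmark $C^*$ still refers to plans in which everybody reaches $d$.

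\begin{Theorem}\label{th:regret}
Assume (H1)--(H2). Every plan $Q$ of finite cost, with or without unfinished itineraries, satisfies
\[
C\le(4\kappa+\chi)\,C^*+2\mc R .
\]
\end{Theorem}
\begin{proof}
Let $Q'$ be a plan without unfinished itineraries. The proof of Lemma~\ref{lem:key} still applies, since more options can only lower $V$. Use \eqref{eq:omega} with $\omega=1$, $r=\rho'_e(s)$ and $\rho=\rho_e(t)$, and integrate in $s$ and $t$. This gives $T\sum_e\bar\rho'_e\bar c_e\le P+P'$. With $\theta=1/2$, inequality \eqref{eq:key} yields
\[
C-\mc R\le(2\kappa+\chi/2)H'+(P+P')/2 .
\]
The claim follows from $P\le C$.
\end{proof}

\begin{Remark}\label{rem:logit}
Let $\mc G$ be acyclic, let $\Gamma$ be its set of paths from $o$ to $d$, and let $J^p(t)$ be the least cost along $p$. Suppose that agents use optimal speeds and choose $p$ with probability $\pi_p$ proportional to $\exp(-\beta J^p(t))$, the perturbed best response of \cite{BMP}. Then $\beta(J^p-V)\le-\ln\pi_p$, and $-\sum_p\pi_p\ln\pi_p\le\ln|\Gamma|$. Hence $\mc R\le M\beta^{-1}\ln|\Gamma|$.
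\end{Remark}

\section{SHARPNESS OF THE BOUNDS}\label{sec:4}

Let $\Lambda(t)=\int_0^t\lambda$. We label the agents by $n\in(0,M]$ in regime (F) and by $n\in\mathbb R$ in regime (P). Agent $n$ arrives at
\[
t(n)=\min\{t:\Lambda(t)\ge n\},
\]
which is increasing and left-continuous in $n$. A change of the units of time and mass rescales the $\varphi_e$ and leaves $\kappa$ and $C/C^*$ unchanged. So we may take $M=T=1$ when convenient.

\subsection{A single street}

\begin{Lemma}\label{lem:street}
Let $\lambda$ be bounded and $0<R<R'$. Consider a single link of length $1$ with $\varphi(r)=L(r-R)_+$, where $L$ is such that $\varphi(R')=\|\lambda\|_\infty^2/(2R'^2)$. In either regime there is a MF equilibrium with the following properties, where $0\le s_0<s<T$ in regime (F):
\begin{itemize}
\item[$(i)$] agent $n$ has left by time $s$ if $\Lambda(s)-n\ge R'$;
\item[$(ii)$] $c(s)\ge\frac1{2(s-s_0)^2}$ if $\Lambda(s)-\Lambda(s_0)>R'$;
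\item[$(iii)$] $P\ge R\int_0^Tc\,dt$.
\end{itemize}
\end{Lemma}
\begin{proof}
Define
\[
g(n,s)=2(s-t(n))_+^2\,\varphi\big((\Lambda(s)-n)_+\big).
\]
This function is continuous and nondecreasing in $s$. It is left-continuous and nonincreasing in $n$. Let agent $n$ leave at the first time $\tau(n)$ at which $g(n,\cdot)\ge1$; in regime (F), let $\tau(n)=T$ if this does not happen earlier.

If $\Lambda(s)-n\ge R'$, then $s-t(n)\ge R'/\|\lambda\|_\infty$, so $g(n,s)\ge1$. This proves $(i)$. Conversely, $g(n,s)\ge1$ forces $s-t(n)\ge R/\|\lambda\|_\infty$. The durations are therefore bounded above and away from zero, and we have defined a plan.

Fix a time $s$, with $s<T$ in regime (F). The agents who have left form a set $\{n\le N(s)\}$, where $N(s)=0$ if the set is empty. Thus $c(s)=\varphi(\Lambda(s)-N(s))$. If $s\ge\tau(n)$, then $N(s)\ge n$ and
\begin{equation}\label{eq:after}
1\le g(N(s),s)\le2(s-t(n))^2c(s).
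\end{equation}
If $t(n)<s<\tau(n)$, then $N(s)<n$, and for $n'\in(N(s),n]$ we have
\[
1>g(n',s)\ge2(s-t(n))^2\varphi(\Lambda(s)-n').
\]
Letting $n'\downarrow N(s)$ gives $2(s-t(n))^2c(s)\le1$. As a function of the exit time $s$, the cost of agent $n$ has derivative $c(s)-\frac1{2(s-t(n))^2}$ almost everywhere. It is therefore minimized at $\tau(n)$, and the plan is an equilibrium.

For $(ii)$, apply $(i)$ and \eqref{eq:after} to $n=\Lambda(s)-R'$, for which $t(n)>s_0$. For $(iii)$, note that $c(s)>0$ implies $\rho(s)>R$.
\end{proof}

\begin{Theorem}\label{th:lower}
Let $S(\lambda)$ be the supremum of the price of anarchy over single links with a nondecreasing Lipschitz congestion function.
\begin{itemize}
\item[$(i)$] Let $0<\varepsilon<1$, and let $\lambda$ be bounded and vanish on $(\varepsilon T,T)$. Then $S(\lambda)\ge1/\varepsilon+\varepsilon$ in regime (P), and $S(\lambda)\ge1/\varepsilon-1$ in regime (F). If $\lambda$ is constant on $[0,\varepsilon T]$, these bounds are $\kappa+1/\kappa$ and $\kappa-1$.
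\item[$(ii)$] In regime (P), there are inflows that converge to a positive constant in $L^q(0,T)$ for every $1\le q<2$, and along which $S(\lambda)\to\infty$.
\end{itemize}
\end{Theorem}
\begin{proof}
We compare the equilibrium of Lemma~\ref{lem:street} with the plan $Q'$ in which agent $n$ leaves at $t(n+R)$. In regime (F), agents with $n+R>M$ leave at $T$. This plan has $\rho'\le R$, so $C^*\le H'$.

$(i)$ Take $M=T=1$ and $R<R'<1$, and let $R\uparrow1$. In the equilibrium, every trip lasts at most $1$, so $H\ge1/2$. Lemma~\ref{lem:street} with $s_0=0$ gives $\int_\varepsilon^1c\ge(1/\varepsilon-1)/2$.

In regime (F) we get $\liminf C\ge1/(2\varepsilon)$, while
\[
H'\le\frac{(1-R)\|\lambda\|_\infty}{2R}+\frac R{2(1-\varepsilon)}\to\frac1{2(1-\varepsilon)} .
\]
In regime (P), the choice $s_0=s-1$ also gives $c\ge1/2$ on $[0,\varepsilon]$. Hence $\liminf C\ge(1/\varepsilon+\varepsilon)/2$. Moreover, $t(n+R)\to t(n)+1$ by left-continuity, so $H'\to1/2$ by dominated convergence.

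$(ii)$ Take $T=1$ and $\varepsilon\to0$, and put
\[
R=\sqrt\varepsilon\,\ln(1/\varepsilon),\qquad\lambda=1+(R/\varepsilon)\one_{[0,\varepsilon]}\ \text{ on }[0,1).
\]
Then $\|\lambda-1\|_q^q=R^q\varepsilon^{1-q}\to0$ for $q<2$. With $R'=R+\varepsilon/2$ and $s_0=0$, Lemma~\ref{lem:street} gives $2C\ge R(1/\varepsilon-1)$.

The labels $n\in(-R,1]$ cover one period. Outside the rush, agents arrive at unit rate. So the duration $t(n+R)-t(n)$ is at least $|n|$ for $n\le0$, at least $n-\varepsilon$ for $0\le n\le R+\varepsilon$, and equal to $R$ for the remaining labels. It is also always at least $R/\|\lambda\|_\infty\ge\varepsilon/2$. Hence $2H'\le1/R+O(\ln(1/\varepsilon))$, and $C/C^*\ge(1-o(1))R^2/\varepsilon\to\infty$.
\end{proof}

\subsection{A short rush}

For large $\kappa$, Theorems~\ref{th:main} and~\ref{th:lower} differ by a factor of about $4$. We remove this factor when the arrivals are confined to a short initial interval.

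\begin{Theorem}\label{th:rush}
Assume (H1)--(H2) and regime (F), with $T_0=\varepsilon T$ and $\varepsilon\le1/2$. Every MF equilibrium satisfies
\[
C\le(1+56\,\varepsilon^{1/8})\,\kappa\,C^* .
\]
In particular, if $\lambda$ is constant on $[0,\varepsilon T]$, then the supremum of the price of anarchy over all networks and congestion functions is $(1+o(1))\kappa$ as $\varepsilon\to0$, and a single street is asymptotically the worst network.
\end{Theorem}
\begin{proof}
The last assertion follows from the first and Theorem~\ref{th:lower}. Take $M=T=1$, so that $\kappa=\int\lambda^2\ge1/\varepsilon$. Put
\[
a=\varepsilon^{1/8},\qquad\delta=a^3,\qquad\eta=a^4=\sqrt\varepsilon .
\]
If $a\ge1/16$, Theorem~\ref{th:main} suffices, because $4\kappa+1\le9\kappa/2$. Assume then $a<1/16$.

Fix a plan $Q'$, which is now a probability measure. As in the bicriteria bound of \cite{RT}, we route an enlarged population, with arrival rate $(1+\delta)\lambda$, and we charge it the equilibrium costs $c_e$. However it is routed, it pays at least $(1+\delta)C$. Each of its agents draws a \emph{template} $\gamma=(e_k;t_k)$ from $Q'$, independently of the arrival time. We split the population into two groups.

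\emph{(a) Runners.} The integral of $\lambda$ over $\{\lambda>\kappa/a\}$ is at most $a$. So there is a set $A\subset[0,t(2a)]$ with $\int_A\lambda=a$ and $\lambda\le\kappa/a$ on $A$. The runners have arrival rate $x=a^2\lambda\one_A\le a\kappa$, and total mass $\delta$.

A runner follows the walk of its template with durations $ws_k$, where $w=(1-3a)^2/\kappa$. Its trip lasts at most $w$. By the Cauchy--Schwarz inequality, $t(1-a)-t(2a)\ge w$. Hence all runners have left by $t^*=t(1-a)\le\varepsilon$. Their total hassle is
\[
\delta H'/w=\delta\kappa(1-3a)^{-2}H' .
\]
Their mass on $e$ is always at most $a\kappa w\bar\rho'_e\le a\bar\rho'_e$.

\emph{(b) Walkers.} The other agents have arrival rate $y=(1+\delta)\lambda-x$, with $0\le y\le2\lambda$, and total mass $1$. Put $Y(t)=\int_0^ty$. For $t\le t^*$,
\begin{equation}\label{eq:Y}
Y(t)\le(1+\delta)(1-a)-\delta\le1-a .
\end{equation}
Let $\Pi(t)=\sum_e\rho_e(t)\varphi_e(\rho_e(t))$, and define $\Pi'$ in the same way from $\rho'$. Choose $\hat t\in[3\varepsilon,4\varepsilon]$ with $\Pi'(\hat t)\le P'/\varepsilon$. Call step $k$ of a template \emph{early} if $t_k\le\hat t$, and \emph{late} otherwise.

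The walkers with a given template make its early steps in a convoy, with
\[
r_k=\eta s_k/\varepsilon,\qquad\mu=\lambda+(4\eta/\varepsilon)\one_{(\varepsilon,2\varepsilon]} .
\]
These $r_k$ sum to at most $4\eta$, so the early steps end by time $2\varepsilon$. Also, $\int\mu^2=\kappa+16\le2\kappa$. By Lemma~\ref{lem:convoy} and $y\le2\lambda$, the total hassle of the early steps is at most $4(\varepsilon/\eta)\kappa H'=4\eta\kappa H'$. Their mass on $e$ is at most $(2\eta/\varepsilon)\int_0^{4\varepsilon}\rho'_e$.

If the template has late steps, let $j$ be the first one, so that $t_{j-1}\le\hat t<t_j$. The walker enters $e_j$ by time $2\varepsilon$, leaves it at $t_j$, and then follows the template exactly. It spends at least $t_j-2\varepsilon\ge t_j/3\ge s_j/3$ on $e_j$. The total hassle of the late steps is therefore at most $3H'$. Their mass on $e$ is at most $Y(t)\rho'_e(\hat t)$ for $t\le\hat t$, and it equals $\rho'_e(t)$ for $t>\hat t$.

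\emph{(c) Congestion.} By (a) and (b), the mass of the whole population on $e$ at time $t$ is at most $\int\rho'_e\,d\nu_t$, where
\begin{align*}
\nu_t={}&a\one_{\{t<t^*\}}U_{[0,1]}+8\eta\one_{\{t<2\varepsilon\}}U_{[0,4\varepsilon]}\\
&+Y(t)\one_{\{t\le\hat t\}}D_{\hat t}+\one_{\{t>\hat t\}}D_t .
\end{align*}
Here $U$ denotes a uniform probability measure and $D$ a unit point mass. By \eqref{eq:Y}, the total mass of $\nu_t$ is at most $1+8\eta$. By \eqref{eq:omega} with $\omega=1$, the congestion paid per unit of time is at most $(1+8\eta)\Pi(t)+\int\Pi'\,d\nu_t$. Moreover,
\[
\int_0^1\!\!\int\Pi'\,d\nu_t\,dt\le(a\varepsilon+4\eta+4+1)P'\le6P' .
\]

Adding all the costs, we obtain
\begin{align*}
(1+\delta)C\le{}&\big(\delta\kappa(1-3a)^{-2}+4\eta\kappa+3\big)H'\\
&+(1+8\eta)P+6P' .
\end{align*}
Use $P\le C$ and $1\le\varepsilon\kappa$, and divide by $\delta$:
\[
(1-8a)C\le\big((1-3a)^{-2}+4a+6a^5\big)\kappa C' .
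\]
For $a<1/16$ we have $(1-3a)^{-2}\le1+9a$ and $6a^5\le a$. Therefore
\[
C\le\frac{1+14a}{1-8a}\,\kappa C'\le(1+44a)\kappa C' .
\]
It remains to take the infimum over $Q'$.
\end{proof}

\section{STEADY INFLOW AND THE CENTRAL AUTHORITY}\label{sec:5}

We call the inflow \emph{steady} if we are in regime (P) and $\lambda$ is constant. Then $\kappa=1$ and $B=2$.

\begin{Lemma}\label{lem:steady}
Under a steady inflow, every MF equilibrium has $H=P$, and $c_e(t)=\varphi_e(\bar\rho_e)$ almost everywhere. Put $u_e=\sqrt{2\varphi_e(\bar\rho_e)}$. Then $V$ is the length of a shortest path for the weights $\ell_eu_e$, agents cross $e$ at speed $u_e$, and $C=T\sum_e\bar\rho_eu_e^2$.
\end{Lemma}
\begin{proof}
By \eqref{eq:key} and \eqref{eq:cheb},
\[
(H+P)^2\le4H\,T\sum_e\bar\rho_e\bar c_e\le4HP .
\]
So $H=P$, and \eqref{eq:cheb} is an equality for every $e$. Its integrand is positive whenever $c_e(t)\ne c_e(s)$, so $c_e$ is constant almost everywhere. The level sets of $\varphi_e$ are intervals, so the constant is $\varphi_e(\bar\rho_e)$. The formula for $C$ is $C=2P$. The other claims follow from $\ell_e^2/(2s)+su_e^2/2\ge\ell_eu_e$. This bound is the infimum over $s$, and equality holds only when $\ell_e/s=u_e$.
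\end{proof}

Conversely, constant flows $f_e$ at speeds $u_e>0$ produce the masses $\rho_e=f_e\ell_e/u_e$. They form an equilibrium if $u_e^2=2\varphi_e(\rho_e)$ and only shortest paths for the weights $\ell_eu_e$ are used. This is the stationary correspondence with Wardrop equilibria studied in \cite{ABGR}.

\begin{Theorem}\label{th:steady}
Let $\mc F$ be a class of functions satisfying (H2) that contains the positive constants. Under a steady inflow, the supremum of the price of anarchy over all networks with congestion functions in $\mc F$ is
\[
\frac1{1-\omega(\mc F)/2} .
\]
It equals $8/7$ for affine functions and $2$ for the class of all congestion functions.
\end{Theorem}
\begin{proof}
The upper bound is \eqref{eq:poa}. For the lower bound we adapt Pigou's example. Take $\varphi\in\mc F$ and $0<r<\rho$ with $\varphi(\rho)>0$, and put $u=\sqrt{2\varphi(\rho)}$. Consider two parallel links of length $\rho u/\lambda$, whose congestion functions are $\varphi$ and the constant $\varphi(\rho)$. Sending everybody along the first link at speed $u$ is an equilibrium, with cost $2T\rho\varphi(\rho)$. Moving the fraction $1-r/\rho$ of the flow to the second link, at the same speed, saves $Tr(\varphi(\rho)-\varphi(r))$. The supremum of the relative saving is $\omega(\mc F)/2$.
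\end{proof}

Thus the largest fraction of the equilibrium cost that can be avoided is half of its value $\omega(\mc F)$ in static routing \cite{R03,CSS}.

In \cite{BMP}, a central authority acts on the congestion functions by means of mobile barriers. Narrowing streets replaces $\varphi_e$ by some $\tilde\varphi_e\ge\varphi_e$. No plan becomes cheaper, so Theorem~\ref{th:main} bounds the gain by a factor $B$. For a steady inflow the exact factor is smaller.

\begin{Theorem}\label{th:barrier}
Let the inflow be steady, and let $\varphi_e\le\tilde\varphi_e$ satisfy (H2). The costs $C$ and $\tilde C$ of any corresponding MF equilibria satisfy $C\le\frac43\tilde C$. The constant is best possible, already on the five-link network of \cite{BMP}.
\end{Theorem}
\begin{proof}
The estimate is of the type used in \cite{CSS}. Write $\rho_e,u_e$ and $\tilde\rho_e,\tilde u_e$ for the mean masses and the speeds of the two equilibria. A step of the second one has $\ell_{e_k}=s_k\tilde u_{e_k}$. Averaging $V\le\sum_k\ell_{e_k}u_{e_k}$ over its itineraries gives
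\[
C\le T\sum_e\tilde\rho_e\tilde u_eu_e=\tilde C+T\sum_e\tilde\rho_e\tilde u_e(u_e-\tilde u_e).
\]
If $u_e>\tilde u_e$, then $\varphi_e(\rho_e)>\tilde\varphi_e(\tilde\rho_e)\ge\varphi_e(\tilde\rho_e)$, and so $\tilde\rho_e<\rho_e$. Hence each term of the last sum is at most $\rho_eu_e^2/4$, and $C\le\tilde C+C/4$.

The network of \cite{BMP} has the paths $p_1=(e_1,e_4)$, $p_2=(e_2,e_5)$ and $p_3=(e_1,e_3,e_5)$. Take unit lengths, $\lambda=1$ and $0<\delta<1$. On $e_1$ and $e_5$, use a nondecreasing Lipschitz function with
\[
\varphi(1)=\frac12,\qquad\varphi\Big(\frac1{1+\delta}\Big)=\frac{(1+\delta)^2}8 .
\]
Use the constant $(1+\delta)^2/2$ on $e_2$ and $e_4$, and the constant $\delta^2/2$ on $e_3$. Sending everybody along $p_3$ is an equilibrium, with $V=2+\delta$. After $\varphi_{e_3}$ is raised to $2$, the even split between $p_1$ and $p_2$ is an equilibrium, with $V=3(1+\delta)/2$. The ratio tends to $4/3$ as $\delta\to0$.
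\end{proof}

\section{CONCLUSIONS}\label{sec:6}

When agents may run out of a crowded street, the price of anarchy admits a bound that depends on the timing of the arrivals, and not on the network or the congestion functions. For periodic inflows with a given $\kappa$, the worst case lies between $\kappa+1/\kappa$ and $2\kappa+2\sqrt{\kappa^2-\kappa}$. The two values agree at $\kappa=1$; we have not determined the worst case for $\kappa>1$. Theorem~\ref{th:rush} suggests that its leading constant is $1$, but we have proved this only for a short initial rush on a finite horizon. It also remains to estimate the regret caused by the inertia of the path preferences in \cite{BMP}, which Theorem~\ref{th:regret} would turn into a bound on the cost.

\end{document}
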